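\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf Learned reconstruction methods for inverse problems:\\ the optimal sample error for every compact class and every tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learned reconstruction method uses $m$ training pairs to select an operator from a parametric family. For families which depend in a H\"older way on a parameter in a compact set, and for light-tailed data, Ratti proved sample error estimates whose best order is $m^{-1/2}$.\\
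We determine the optimal sample error in this setting, up to absolute constants, for every compact parameter space, every sample size and every integrable tail of the stability constant. The answer is an explicit functional, which comes in two versions. The first describes the rules that return a member of the family, and is attained by empirical risk minimization. The second describes all rules, and is attained for the quadratic loss by a fixed average of two trained operators. It can be much smaller than $m^{-1/2}$, without convexity, boundedness or moment equivalence. The lower bounds hold for every nonzero linear forward operator which is not bounded from below.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many current methods for an inverse problem $y=F(x)+\varepsilon$ fix a family of reconstruction operators $\{R_\theta\}_{\theta\in\Theta}$ and fit $\theta$ to $m$ examples. The price of having finitely many examples is the \textit{sample error}: the expected loss of the learned operator minus that of the best operator in the family. General estimates for it were obtained by Ratti \cite{ratti}. Suppose that $(\Theta,d_0)$ is compact, with diameter $D\ge1$ and covering numbers $\cN_0$, and that the loss is $\alpha$-H\"older in $\theta$, with sub-exponential ($q=1$) or sub-Gaussian ($q=2$) increments. The main result there, \cite[Proposition 6.3]{ratti}, states that the empirical risk minimizer satisfies, for all $r>0$,
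\begin{equation}
\label{eq:ratti}
\E[L(\hat\theta)-L(\theta^\star)]\lesssim \frac1{\sqrt m}\int_{r^\alpha/4}^D\big(\log\cN_0(t^{1/\alpha})\big)^{1/q}\,dt+r^\alpha .
\end{equation}
This estimate requires exponential tails, never decays faster than $m^{-1/2}$, and is not accompanied by a lower bound.

This paper has two aims. The first is to replace \eqref{eq:ratti} with the best possible estimate when the H\"older constant of the loss is an arbitrary integrable random variable $\xi$. The second, and main one, is to find the best error that \textit{any} learning rule can guarantee for the quadratic loss. Both questions are answered by the functional
\begin{equation}
\label{eq:Gamma_intro}
\Gamma_m^\kappa(\Theta,\xi)=\inf_\mu\sup_{\theta\in\Theta}\int_0^\infty\inf_{r\ge0}\bigg\{\frac1m\log\frac1{\mu(B(\theta,r))}+\E\min\Big\{1,\,r^2\Big(\frac\xi\lambda-\kappa\Big)_+^2\Big\}\bigg\}\,d\lambda .
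\end{equation}
Here $\mu$ ranges over the probability measures on $\Theta$, and the balls refer to the metric $(d_0/D)^\alpha$. Theorem \ref{thm:main} shows that, up to absolute constants, the optimal worst-case sample error is $\Gamma^0_m$ for rules with values in the family, and $\Gamma^1_m$ for arbitrary rules. The first value is attained by empirical risk minimization. The second is attained by an operator of the form $\frac34R_{\hat\theta}+\frac14R_{\check\theta}$, which costs one more training and has no tuning parameter.

For sub-Gaussian $x$ and $y$, which corresponds to $q=1$ in \cite{ratti}, the outcome is the following. The last three rows refer to $\log\cN_0(r)\asymp r^{-1/s}$, and the entries of the last two columns are exact orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & bound in \cite{ratti} & $\Gamma_m^0$ & $\Gamma_m^1$\\ \hline
ball of $\R^n$ & $n\log n/\sqrt m$ & $\sqrt{n/m}$ & $(n/m)\log^2(m/n)$\\
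$\alpha s>1$ & $m^{-1/2}$ & $m^{-1/2}$ & $m^{-2\alpha s/(2\alpha s+1)}$\\
$1/2<\alpha s<1$ & $m^{-\alpha^2s/2}$ & $m^{-1/2}$ & $m^{-2\alpha s/(2\alpha s+1)}$\\
$\alpha s<1/2$ & $m^{-\alpha^2s/2}$ & $m^{-\alpha s}$ & $m^{-\alpha s}$
\end{tabular}
\end{center}

The material is arranged in five further sections.
\begin{itemize}
\item Section \ref{sec:setting} introduces the learning rules, the assumptions and the notion of optimality.
\item Section \ref{sec:review} describes the closest earlier results and the ideas we borrow.
\item Section \ref{sec:main} states the main theorem and proves its upper and lower bounds.
\item Section \ref{sec:examples} evaluates the functional for light and heavy tails, and connects our assumptions with those of \cite{ratti}.
\item Section \ref{sec:conclusions} discusses the limits of the result.
\end{itemize}

\section{Learned reconstruction methods: the statistical setting}
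\label{sec:setting}

This section fixes the notation, which mostly follows \cite{ratti}. Section \ref{ssec:rules} presents the two learning rules, Section \ref{ssec:assumptions} the hypotheses, and Section \ref{ssec:minimax} the benchmark against which the rules are measured.

\subsection{Targets and learning rules}
\label{ssec:rules}

Let $X,Y$ be real separable Hilbert spaces. The ground truth $x$ and the noise $\varepsilon$ are independent and square-integrable, $\E\varepsilon=0$, and $\rho$ is the law of $(x,y)=(x,F(x)+\varepsilon)$. Given a loss $\ell$ and an i.i.d.\ sample $\{(x_j,y_j)\}_{j=1}^m$ from $\rho$, set
\[
L(R)=\E_\rho[\ell(x,y;R)],\qquad \hat L(R)=\frac1m\sum_{j=1}^m\ell(x_j,y_j;R).
\]
The hypothesis class $\cH=\{R_\theta:\theta\in\Theta\}$ consists of continuous operators from $Y$ to $X$, and we often write $\theta$ in place of $R_\theta$. The optimal target $R^\star=R_{\theta^\star}$ minimizes $L$ over $\cH$, and the empirical target $\hat R=R_{\hat\theta}$ minimizes $\hat L$ over $\cH$.

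A \textit{learning rule} assigns to the sample an operator $\tilde R$, with $\tilde R(y)$ jointly measurable in the sample and in $y$. It is \textit{proper} if $\tilde R=R_{\tilde\theta}$ for a sample-dependent $\tilde\theta\in\Theta$. Its sample error is $L(\tilde R)-L(\theta^\star)$. Besides $\hat R$, we study the \textit{averaged target}
\begin{equation}
\label{eq:averaged}
\bar R=\tfrac34R_{\hat\theta}+\tfrac14R_{\check\theta},\qquad \check\theta\in\argmin_{\theta\in\Theta}\hat L\big(\tfrac12R_{\hat\theta}+\tfrac12R_\theta\big).
\end{equation}
Under the assumptions below, each of these problems minimizes a continuous function on a compact set. Minimizers therefore exist and can be chosen measurably. Any such choice is allowed.

\subsection{Compactness and stability}
\label{ssec:assumptions}

\begin{assumption}
\label{ass:compact}
$(\Theta,d)$ is a compact metric space of diameter $1$.
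\end{assumption}
If $(\Theta,d_0)$ is compact with diameter $D>0$ and $\alpha\in(0,1]$, then $d=(d_0/D)^\alpha$ satisfies Assumption \ref{ass:compact}. H\"older stability for $d_0$ thus becomes Lipschitz stability for $d$. We write $B(\theta,r)$ for closed balls, and $\cN(r)$ for the least number of balls of radius $r$ covering $\Theta$.

\begin{assumption}
\label{ass:stab}
Each $\ell(x,y;\theta)$ is integrable, and there is an integrable $\xi=\xi(x,y)\ge0$ such that, almost surely,
\[
|\ell(x,y;\theta)-\ell(x,y;\theta')|\le\xi\,d(\theta,\theta')\qquad\forall\theta,\theta'\in\Theta .
\]
\end{assumption}

\begin{assumption}
\label{ass:quad}
The loss is $\ell(x,y;R)=\frac12\|R(y)-x\|_X^2$, and there is an integrable $\xi=\xi(x,y)\ge0$ such that, almost surely,
\[
\|R_\theta(y)-x\|_X\le\sqrt\xi,\qquad\|R_\theta(y)-R_{\theta'}(y)\|_X\le\sqrt\xi\,d(\theta,\theta')\qquad\forall\theta,\theta'\in\Theta .
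\]
\end{assumption}
We call $\xi$ the \textit{envelope}. Assumption \ref{ass:quad} implies Assumption \ref{ass:stab} with the same envelope. It holds under the conditions placed on $R_\theta$ in \cite[Section 7.2]{ratti}, as shown in Section \ref{ssec:operators}.

\subsection{The worst-case sample error}
\label{ssec:minimax}

Call a bounded linear operator $A\colon X\to Y$ \textit{ill-posed} if $A\ne0$ and $\inf_{\|e\|_X=1}\|Ae\|_Y=0$. This covers every nonzero operator with a non-trivial kernel, and every nonzero compact operator on an infinite-dimensional space.

Fix such an $A$, a noise level $\delta>0$, and the law of an integrable $\xi\ge0$. For a class $\cH$ indexed by $\Theta$, let $\mathcal P(\cH)$ be the set of laws $\rho$ as in Section \ref{ssec:rules}, with $F=A$ and $\|\varepsilon\|_Y\le\delta$, for which Assumption \ref{ass:quad} holds with an envelope stochastically dominated by $\xi$. Define
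\begin{equation}
\label{eq:minimax}
\cE_m^1=\sup_{\cH}\ \inf_{\tilde R}\ \sup_{\rho\in\mathcal P(\cH)}\E[L(\tilde R)-L(\theta^\star)],
\end{equation}
where the infimum is over all learning rules and $\cH$ ranges over the classes with $\mathcal P(\cH)\neq\emptyset$. Define $\cE_m^0$ in the same way, with the infimum restricted to proper rules. The rule may depend on $\cH$, $A$, $\delta$ and the law of $\xi$. These two numbers are the best guarantees which can be derived from $(\Theta,d)$ and the tail of the envelope.

\section{A short literature review}
\label{sec:review}

Several special cases of our rates are known, and several of our tools are borrowed. We list both here.

\paragraph*{Estimates by covering and chaining}
Sample error bounds for learned Tikhonov regularization appear in \cite{alberti}, and \cite{ratti} extends them to general stable families. For square-integrable envelopes, entropy integrals with exponent $1/2$ follow from classical bracketing theory \cite[Sections 2.7 and 2.14]{vdvw}. Dudley-type inequalities for envelopes of infinite variance are given in \cite{ding}, and two-sided bounds for maxima of finitely many heavy-tailed averages in \cite{basu,chang}. These inequalities concern empirical processes, so they give no lower bound for general learning rules.

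\paragraph*{Fast rates by aggregation}
Leaving a non-convex class in order to gain speed is a well-known idea. The rule \eqref{eq:averaged} is a fixed-weight variant of Audibert's star algorithm \cite{audibert}; related variants appear in \cite{dai,kanade}. Its reduction to a Rademacher process with a negative quadratic term follows Liang, Rakhlin and Sridharan \cite{liang}. The closest precedent of our result is due to Rakhlin, Sridharan and Tsybakov \cite{rst}. For bounded scalar regression with entropy of order $r^{-\beta}$, they obtained the rates $m^{-2/(2+\beta)}$ for $\beta<2$ and $m^{-1/\beta}$ for $\beta>2$. These are the powers of $m$ in the last column of the table in Section \ref{sec:intro}, with $\beta=1/(\alpha s)$.

\paragraph*{Heavy-tailed regression}
Finite classes with heavy-tailed outputs are studied in \cite{audibert09}. The works \cite{han,kuchibhotla,ding} bound the distance of least squares from the regression function, under entropy and moment conditions. Mendelson's procedures \cite{mendelson,mendelson26} have strong high-probability guarantees, under uniform integrability or equivalence of the $L^4$ and $L^2$ norms on the class. Assumption \ref{ass:quad} implies neither condition. To our knowledge, no formula valid up to absolute constants for all compact spaces and all envelopes was known for \eqref{eq:minimax}.

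\paragraph*{Majorizing measures}
The form $\inf_\mu\sup_\theta$ in \eqref{eq:Gamma_intro} comes from the theory of Fernique and Talagrand \cite{talagrand87,talagrand21}. Capped quadratic distances and truncated chains come from the theory of Bernoulli processes \cite{bednorz,talagrand21}. For $\kappa=0$, our functional is a relative of the rate-distortion integral of Liu and Zadik \cite{liu}, which describes the supremum of a given Bernoulli process. The combination of chaining with a change of measure is in the spirit of \cite{audibertbousquet}. Our lower bound uses one deep external result, the ultrametric skeleton theorem of Mendel and Naor \cite{mendel}. It also uses a second moment computation on a tree, as in \cite{arias}, and the passage from cumulative to one-step prediction error, as in \cite{yang}.

\section{Optimal sample error estimates: main results}
\label{sec:main}

Section \ref{ssec:functional} collects the elementary properties of the functional and states the main theorem. Section \ref{ssec:upper} proves the upper bounds, and Section \ref{ssec:lower} the lower bounds.

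\subsection{The complexity functional}
\label{ssec:functional}

Fix $m\ge1$, $\kappa\in[0,1]$ and an integrable $\xi\ge0$. For $a,r\ge0$ and $\lambda>0$, let
\[
\chi_\lambda(a,r)=\min\{1,\,r(a/\lambda-\kappa)_+\},\qquad\phi_\lambda(r)=\E[\chi_\lambda(\xi,r)^2].
\]
We extend these to $\lambda=0$ by continuity, so that $\chi_0(a,r)=\one\{ar>0\}$. For a Borel probability measure $\mu$ on $\Theta$, let
\[
H_\mu(\theta,r)=\log\frac1{\mu(B(\theta,r))},\qquad
\Psi_\lambda(\mu,\theta)=\inf_{r\ge0}\Big\{\frac{H_\mu(\theta,r)}m+\phi_\lambda(r)\Big\},\qquad
J(\mu,\theta)=\int_0^\infty\Psi_\lambda(\mu,\theta)\,d\lambda .
\]
Then $\Gamma_m^\kappa(\Theta,\xi)=\inf_\mu\sup_\theta J(\mu,\theta)$. Since $H_\mu(\theta,1)=0$, the infimum defining $\Psi_\lambda$ can be restricted to $r\le1$, and $\Psi_\lambda\le\phi_\lambda(1)$. We also need
\[
G(\lambda,r)=\E\big[r(\xi-\kappa\lambda)_+\,\chi_\lambda(\xi,r)\big],\qquad\Lambda=\int_0^\infty\min\{1/m,\phi_\lambda(1)\}\,d\lambda .
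\]
The dependence on $\kappa$ is displayed, as a superscript, only when needed.

\begin{proposition}
\label{prop:basic}
Let Assumption \ref{ass:compact} hold.
\begin{enumerate}[i)]
\item $\phi_\lambda(r)$ is non-increasing in $\lambda$ and non-decreasing in $r$. Moreover, $\phi_\lambda(tr)\le t^2\phi_\lambda(r)$ for $t\ge1$, and $\phi_\lambda(r+r')\le2\phi_\lambda(r)+2\phi_\lambda(r')$.
\item For $\lambda\ge0$, we have $\lambda\phi_\lambda(r)\le G(\lambda,r)$ and $\int_\lambda^\infty\phi_t(r)\,dt\le2G(\lambda,r)$. In particular, $\int_0^\infty\phi_t(r)\,dt\le2r\,\E\xi$.
\item $\Lambda\le4\Gamma^\kappa_m(\Theta,\xi)$.
\item $\Gamma_m^\kappa\le\min\{\Gamma_m^0,\Gamma_m^1/\kappa\}$ for $\kappa\in(0,1]$. If $\Theta^2$ carries the maximum metric, then $\Gamma_m^\kappa(\Theta^2,\xi)\le2\Gamma_m^\kappa(\Theta,\xi)$.
\item As a function of $\xi$, $\Gamma_m^\kappa$ is positively homogeneous, monotone for stochastic domination, and continuous along sequences $\xi_n\uparrow\xi$.
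\end{enumerate}
\end{proposition}
\begin{proof}
i) The function $\chi_\lambda(a,r)$ is non-increasing in $\lambda$. As a function of $r$ it is non-decreasing, concave, and zero at $r=0$.

ii) Put $b=r(\xi-\kappa\lambda)_+$. Then $\lambda\chi_\lambda(\xi,r)\le b$, and $\chi_t(\xi,r)\le\min\{1,b/t\}$ for $t>\lambda$. Direct integration gives $\int_\lambda^\infty\min\{1,b/t\}^2dt\le2b\,\chi_\lambda(\xi,r)$. Now take expectations.

iii) Take two points at distance $1$. The open balls of radius $1/2$ around them are disjoint, so one has $\mu$-measure at most $1/2$. At its center,
\[
\Psi_\lambda\ge\min\{(\log2)/m,\phi_\lambda(1/2)\}\ge\tfrac14\min\{1/m,\phi_\lambda(1)\}.
\]

iv) The first claim follows from $\chi^\kappa_\lambda\le\chi_\lambda^0$ and $\chi^\kappa_\lambda\le\chi^1_{\kappa\lambda}$. For the second, taking the larger of two radii shows that $\Psi_\lambda(\mu\otimes\mu,(\theta,\theta'))\le\Psi_\lambda(\mu,\theta)+\Psi_\lambda(\mu,\theta')$.

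v) Homogeneity follows by rescaling $\lambda$, and monotonicity holds because $\chi_\lambda(a,r)$ is non-decreasing in $a$. For $r\le1$, replacing $\xi$ with $\xi_n$ lowers $\phi_\lambda(r)$ by at most $\min\{\phi_\lambda(1),2\E[\xi-\xi_n]/\lambda\}$. The integral of this quantity in $\lambda$ tends to zero by ii) and dominated convergence.
\end{proof}

We can now state the main result.

\begin{thm}
\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every $\Theta$ satisfying Assumption \ref{ass:compact} and every $m\ge1$.
\begin{enumerate}[i)]
\item Under Assumption \ref{ass:stab},
\[
\E[L(\hat\theta)-L(\theta^\star)]\le C\,\Gamma_m^0(\Theta,\xi).
\]
\item Under Assumption \ref{ass:quad},
\[
\E[L(\bar R)-L(\theta^\star)]\le C\,\Gamma_m^1(\Theta,\xi).
\]
The same bound holds for $\hat R$ if $\cH$ is convex, or if $\cH$ contains the Bayes estimator $\E[x|y]$.
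\item For every ill-posed $A$, every $\delta>0$, every integrable $\xi\ge0$ and $\kappa\in\{0,1\}$,
\[
c\,\Gamma_m^\kappa(\Theta,\xi)\le\cE_m^\kappa\le C\,\Gamma_m^\kappa(\Theta,\xi).
\]
\end{enumerate}
\end{thm}
Parts i) and ii) place no condition on the forward map. Together with Proposition \ref{prop:basic} v), they give the upper bound in iii).

\subsection{Upper bounds based on chaining}
\label{ssec:upper}

Both upper bounds follow from one inequality. In its proof, each sample point joins the chain at a level determined by its own envelope. The negative quadratic term pays for this first step.

\begin{proposition}
\label{prop:chaining}
Let $(T,d)$ satisfy Assumption \ref{ass:compact} and let $\kappa\in(0,1]$. Let $(\xi_j,u_j)_{j=1}^m$ be i.i.d., where $\xi_j$ has the law of $\xi$ and $u_j\colon T\to[-1,1]$ is a random $1$-Lipschitz function. Let $\sigma_1,\dots,\sigma_m$ be independent fair signs, independent of these pairs. Then
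\[
\E\sup_{\tau\in T}\frac1m\sum_{j=1}^m\xi_j\big(\sigma_ju_j(\tau)-\kappa u_j(\tau)^2\big)\le2400\,\Gamma_m^\kappa(T,\xi).
\]
\end{proposition}
\begin{proof}
Fix $\mu$, and write $H=H_\mu$ and $\Phi_\lambda(r)=\sum_j\chi_\lambda(\xi_j,r)^2$. In Steps 1--3 we condition on all $(\xi_j,u_j)$ and discard the indices with $\xi_j=0$, which contribute nothing.

\textit{Step 1: the radii.} For $\tau\in T$ and $i\in\mathbb Z$, let
\[
r_i=\min\{r\in[0,1]:H(\tau,r)\le\Phi_{2^i}(r)\},\qquad n_i=\Phi_{2^i}(r_i).
\]
The minimum exists because $H(\tau,\cdot)$ is right-continuous and vanishes at $1$, and $\Phi_{2^i}$ is continuous. The sequence $r_i$ is non-decreasing, and
\begin{equation}
\label{eq:ni}
H(\tau,r_i)\le n_i\le\inf_{r\ge0}\{H(\tau,r)+\Phi_{2^i}(r)\}.
\end{equation}
For the second inequality, note that $\Phi_{2^i}(r)\ge n_i$ if $r\ge r_i$. If $r<r_i$, then $H(\tau,r)>\Phi_{2^i}(r')$ for all $r'\in[r,r_i)$, so $H(\tau,r)\ge n_i$.

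\textit{Step 2: a truncated chain.} Let $i_j$ be the integer with $2\kappa2^{i_j}<\xi_j\le4\kappa2^{i_j}$, and put $\chi_{ij}=\chi_{2^i}(\xi_j,r_i)$. Thus $\sum_j\chi_{ij}^2=n_i$, and
\begin{equation}
\label{eq:chi}
\min\{1,\xi_jr_i/2^i\}\le2\chi_{ij}\qquad\text{for }i\le i_j .
\end{equation}
Let $[\,\cdot\,]_i$ be the projection of $\R$ onto $[-2^{i+1},2^{i+1}]$. For $t,t'\in T$, define
\[
\Delta_{ij}(t,t')=\one\{i=i_j\}\,\xi_ju_j(t)+\one\{i\le i_j\}\big[\xi_j(u_j(t')-u_j(t))\big]_i .
\]
These functions do not depend on $\tau$. Take any points $t_i\in B(\tau,r_i)$ and abbreviate $\Delta_{ij}=\Delta_{ij}(t_i,t_{i-1})$. We claim that
\begin{equation}
\label{eq:remainder}
\Big|\xi_ju_j(\tau)-\sum_i\Delta_{ij}\Big|\le32\sum_i2^i\chi_{ij}^2 .
\end{equation}
Since $d(t_i,t_{i-1})\le2r_i$, the projection is inactive whenever $\xi_jr_i\le2^i$. If this holds for all $i\le i_j$, then $t_i\to\tau$ as $i\to-\infty$, and the sum telescopes to $\xi_ju_j(\tau)$.

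Otherwise, let $k\le i_j$ be the largest index with $\xi_jr_k>2^k$. Then $\xi_jr_k\le4\cdot2^k$. Indeed, this follows from $r_k\le1$ if $k=i_j$, and from $\xi_jr_k\le\xi_jr_{k+1}\le2^{k+1}$ if $k<i_j$. The initial term and the increments with $i>k$ add up to $\xi_ju_j(t_k)$. The left-hand side of \eqref{eq:remainder} is therefore at most $\xi_jr_k+\sum_{i\le k}2^{i+1}\le8\cdot2^k$. Since $\chi_{kj}\ge1/2$ by \eqref{eq:chi}, the claim follows.

Next, for $i\le i_j$ the projected increment has modulus at most $4\cdot2^i\chi_{ij}$, by \eqref{eq:chi}. For $i=i_j$ we have $\xi_jr_i/2^i\le4$, so \eqref{eq:chi} also gives $\xi_jr_i\le8\cdot2^i\chi_{ij}$. Hence $|\Delta_{ij}|\le\one\{i=i_j\}\xi_j|u_j(\tau)|+12\cdot2^i\chi_{ij}$. Squaring and using $\xi_j\le4\kappa2^{i_j}$, we get
\begin{equation}
\label{eq:squares}
\sum_{i,j}\frac{\Delta_{ij}^2}{2^{i+3}}\le\kappa\sum_j\xi_ju_j(\tau)^2+36\sum_i2^in_i .
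\end{equation}
Set $W_i(t,t')=\sum_j\big(\sigma_j\Delta_{ij}(t,t')-2^{-i-3}\Delta_{ij}(t,t')^2\big)$. By \eqref{eq:remainder} and \eqref{eq:squares},
\begin{equation}
\label{eq:pathwise}
\sum_j\xi_j\big(\sigma_ju_j(\tau)-\kappa u_j(\tau)^2\big)\le\sum_iW_i(t_i,t_{i-1})+68\sum_i2^in_i .
\end{equation}
The series $\sum_i\sup|W_i|$ converges, because $W_i=0$ for $i>\max_ji_j$ and $|W_i|\le3m2^i$ for $i<\min_ji_j$.

\textit{Step 3: change of measure.} Let
\[
M_i=2^{i+2}\log\iint\exp\big(2^{-i-2}W_i(t,t')\big)\,d\mu(t)\,d\mu(t').
\]
The inequality $\cosh z\le e^{z^2/2}$ gives $\E_\sigma\exp(2^{-i-2}W_i(t,t'))\le1$. Thus $\E_\sigma M_i\le0$ by Jensen's inequality. Again by Jensen's inequality, and by \eqref{eq:ni}, the normalized $\mu\otimes\mu$-average of $W_i$ over $B(\tau,r_i)\times B(\tau,r_{i-1})$ is at most $M_i+2^{i+2}(n_i+n_{i-1})$. Averaging \eqref{eq:pathwise} over independent points $t_i\sim\mu(\,\cdot\,|B(\tau,r_i))$ gives
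\begin{equation}
\label{eq:averagedchain}
\sum_j\xi_j\big(\sigma_ju_j(\tau)-\kappa u_j(\tau)^2\big)\le\sum_iM_i+80\sum_i2^in_i .
\end{equation}
The first sum on the right does not depend on $\tau$ and has non-positive mean.

\textit{Step 4: from $\Phi_\lambda$ to $\phi_\lambda$.} Let $V_\lambda=\sup_{r\in[0,1]}\{\Phi_\lambda(r)-3m\phi_\lambda(r)\}\ge0$. Since $\Phi_\lambda$ is non-increasing in $\lambda$, \eqref{eq:ni} yields
\[
\sum_i2^in_i\le2\int_0^\infty\inf_r\{H(\tau,r)+\Phi_\lambda(r)\}\,d\lambda\le6mJ(\mu,\tau)+2\int_0^\infty V_\lambda\,d\lambda .
\]
Clearly $\E V_\lambda\le m\phi_\lambda(1)$. For an integer $k\ge1$, let $\varrho_k$ be the largest $r\in[0,1]$ with $m\phi_\lambda(r)\le k$. Taking $k=\lfloor m\phi_\lambda(r)\rfloor+1$ for each $r$ shows that $V_\lambda\le\sup_k\{\Phi_\lambda(\varrho_k)-3(k-1)\}$. Since $e^z\le1+2z$ on $[0,1]$, we have $\E\exp(\Phi_\lambda(\varrho_k))\le e^{2k}$. Hence $\E e^{V_\lambda}\le e^3\sum_{k\ge1}e^{-k}\le e^3$, and $\E V_\lambda\le3$. It follows that $\E\int_0^\infty V_\lambda\,d\lambda\le3m\Lambda$.

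By \eqref{eq:averagedchain}, the expectation in the statement is at most $480(\sup_\tau J(\mu,\tau)+\Lambda)$. Minimize over $\mu$ and apply Proposition \ref{prop:basic} iii).
\end{proof}

In the next proof, $P$ and $\hat P$ denote integration in $(x,y)$ with respect to $\rho$ and to the empirical measure. Quotients by $\xi$ are set to zero where $\xi=0$.

\begin{proof}[Proof of Theorem \ref{thm:main} i) and ii)]
i) The function $u(\theta)=(\ell(x,y;\theta)-\ell(x,y;\theta^\star))/\xi$ is $1$-Lipschitz and bounded by $1$. Since $\hat P[\xi u(\hat\theta)]\le0$, symmetrization and Proposition \ref{prop:chaining} give, for each $\kappa\in(0,1]$,
\[
\E[L(\hat\theta)-L(\theta^\star)]\le2\,\E\sup_\theta\frac1m\sum_j\sigma_j\xi_ju_j(\theta)\le4800\,\Gamma_m^\kappa+2\kappa\,\E\xi .
\]
Use $\Gamma^\kappa_m\le\Gamma_m^0$ and let $\kappa\to0$.

ii) Write $\|R\|_m^2=\hat P\|R(y)\|_X^2$. The parallelogram identity reads
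\begin{equation}
\label{eq:parallelogram}
\hat L\big(\tfrac12R+\tfrac12R'\big)=\tfrac12\hat L(R)+\tfrac12\hat L(R')-\tfrac18\|R-R'\|_m^2 .
\end{equation}
Let $R^\circ=\frac12\hat R+\frac12R_{\check\theta}$. Testing the minimization in \eqref{eq:averaged} with $\theta^\star$, we find $\hat L(R^\circ)\le\hat L(R^\star)-\frac18\|\hat R-R^\star\|_m^2$. Since $\bar R=\frac12\hat R+\frac12R^\circ$, a second use of \eqref{eq:parallelogram} gives
\begin{equation}
\label{eq:offset}
\hat L(\bar R)-\hat L(R^\star)\le-\tfrac1{16}\|\hat R-R^\star\|_m^2-\tfrac12\|\bar R-\hat R\|_m^2\le-\tfrac1{18}\|\bar R-R^\star\|_m^2 .
\end{equation}
The last step uses $(a+b)^2\le18(a^2/16+b^2/2)$.

For $\tau=(\theta,\theta')\in\Theta^2$, let $R_\tau=\frac34R_\theta+\frac14R_{\theta'}$. This family satisfies Assumption \ref{ass:quad} for the maximum metric, with the same envelope. Hence $v(\tau)=(\ell(x,y;R_\tau)-\ell(x,y;R^\star))/\xi$ is $1$-Lipschitz, and
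\begin{equation}
\label{eq:v}
|v(\tau)|\le\tfrac12,\qquad\xi v(\tau)^2\le\|R_\tau(y)-R^\star(y)\|_X^2 .
\end{equation}
The function $u=\frac12(v+v^2/36)$ is also $1$-Lipschitz, and $|u|\le|v|$. At $\tau=(\hat\theta,\check\theta)$, the bounds \eqref{eq:offset} and \eqref{eq:v} imply
\begin{align*}
L(\bar R)-L(\theta^\star)=P[\xi v]&\le(P-\hat P)[\xi v]-\tfrac1{18}\hat P[\xi v^2]\\
&=2(P-\hat P)[\xi u]-\tfrac1{36}(P+\hat P)[\xi v^2]\\
&\le2\sup_{\tau\in\Theta^2}\Big\{(P-\hat P)[\xi u]-\tfrac1{72}(P+\hat P)[\xi u^2]\Big\}.
\end{align*}
By Jensen's inequality, the expected supremum does not decrease if $P$ is replaced with the empirical measure of an independent copy of the sample. Exchanging the $j$-th points of the two samples changes the sign of the $j$-th linear term and preserves the quadratic term. Making these exchanges at random and splitting the supremum, we obtain
\[
\E[L(\bar R)-L(\theta^\star)]\le4\,\E\sup_{\tau\in\Theta^2}\frac1m\sum_j\xi_j\big(\sigma_ju_j(\tau)-\tfrac1{72}u_j(\tau)^2\big)\le9600\,\Gamma_m^{1/72}(\Theta^2,\xi).
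\]
By Proposition \ref{prop:basic} iv), $\Gamma_m^{1/72}(\Theta^2,\xi)\le144\,\Gamma_m^1(\Theta,\xi)$.

It remains to treat $\hat R$, which corresponds to $\tau=(\hat\theta,\hat\theta)$. If $\cH$ is convex, then $\hat L(\hat R)\le\hat L(\frac12\hat R+\frac12R^\star)$. By \eqref{eq:parallelogram}, $\hat L(\hat R)-\hat L(R^\star)\le-\frac14\|\hat R-R^\star\|_m^2$, which replaces \eqref{eq:offset}. If $\cH$ contains the Bayes estimator, then $P[\xi v]=\frac12P\|\hat R(y)-R^\star(y)\|_X^2\ge\frac12P[\xi v^2]$, while $\hat P[\xi v]\le0$. Therefore
\[
\tfrac12P[\xi v]\le(P-\hat P)[\xi v]-\tfrac1{18}P[\xi v^2]=2(P-\hat P)[\xi u]-\tfrac1{36}(P+\hat P)[\xi v^2],
\]
now with $u=\frac12(v-v^2/36)$. The rest of the argument is unchanged.
\end{proof}

\subsection{Lower bounds based on ultrametric trees}
\label{ssec:lower}

Throughout this section $\kappa\in\{0,1\}$. The quantity $\cE_m^\kappa$ is monotone in $\xi$. By Proposition \ref{prop:basic} v), we may thus assume that $\xi$ takes finitely many values. We may also assume that $\Gamma_m^\kappa>0$, since by Proposition \ref{prop:basic} iii) the only other case is $\xi=0$, where $\cE^\kappa_m=0$.

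We first show that an ill-posed problem can encode the prediction of a random sign. A \textit{sign model} consists of:
\begin{itemize}
\item a finite set $S\subset\Theta$ with a probability measure $\nu$;
\item a finite set $Z$, a function $a\colon Z\to[0,\infty)$, and laws $Q_\theta$, $\theta\in S$, of a pair $(z,\sigma)\in Z\times\{\pm1\}$, under each of which $a(z)$ has the law of $\xi$;
\item numbers $f_\theta(z)\in[-\frac12,\frac12]$ which are $1$-Lipschitz in $\theta\in S$ for each $z$.
\end{itemize}
Draw $\vartheta\sim\nu$ and, given $\vartheta$, an i.i.d.\ sequence $(z_j,\sigma_j)_{j\ge1}$ from $Q_\vartheta$. The best prediction of the next sign after $n$ examples is
\[
\eta_n=\E\big[\sigma_{n+1}\,\big|\,(z_j,\sigma_j)_{j\le n},\,z_{n+1}\big].
\]

\begin{proposition}
\label{prop:sign}
In a sign model, write $\xi=a(z_{m+1})$, $\sigma=\sigma_{m+1}$ and $f=f_\vartheta(z_{m+1})$. Then
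\[
8\cE_m^0\ge\E\big[\xi(2\sigma f-|\eta_m|)\big],\qquad8\cE_m^1\ge\E\big[\xi(2\sigma f-f^2-\eta_m^2)\big].
\]
\end{proposition}
\begin{proof}
Extend $f_\theta(z)$ to all $\theta\in\Theta$ by projecting $\min_{t\in S}\{f_t(z)+d(t,\theta)\}$ onto $[-\frac12,\frac12]$. The extension is $1$-Lipschitz.

Put $w(z)=\frac12\sqrt{a(z)}$ and choose distinct numbers $t(z)\in[w(z),w(z)+1]$. Let $e_0$ be a unit vector with $\|Ae_0\|_Y\ge\|A\|/2$. Choose $0<\gamma\le\min\{\delta,\|Ae_0\|_Y/2\}$ so that the closed balls of radius $2\gamma$ around the points $t(z)Ae_0$ are disjoint. Fix $M>\max w$. As $A$ is ill-posed, there is a unit vector $e_1$ with $2M\|Ae_1\|_Y\le\gamma$. Moreover $\dim X\ge2$, so there is a unit vector $e_2\perp e_1$. For $(z,\sigma)\sim Q_\theta$ and an independent $U$ uniform on $[-1,1]$, set
\[
x=t(z)e_0+w(z)\sigma e_1,\qquad\varepsilon=MU\,Ae_1,\qquad y=Ax+\varepsilon .
\]
The noise is centered, independent of $x$ and bounded by $\delta$. Also, $\|y-t(z)Ae_0\|_Y\le\gamma$. Let $\psi_z\colon Y\to[0,1]$ be continuous, equal to $1$ within distance $\gamma$ of $t(z)Ae_0$, and equal to $0$ beyond distance $2\gamma$. Define
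\begin{equation}
\label{eq:hard}
R_\theta(y)=\sum_{z\in Z}\psi_z(y)\Big(t(z)e_0+w(z)f_\theta(z)e_1+(1-\kappa)\,w(z)\sqrt{1-f_\theta(z)^2}\,e_2\Big).
\end{equation}
The curve $f\mapsto(f,\sqrt{1-f^2})$ is $2$-Lipschitz on $[-\frac12,\frac12]$, and $z$ is a function of $y$. Hence Assumption \ref{ass:quad} holds with envelope $a(z)$. The loss is
\[
\ell(x,y;\theta)=\frac{a(z)}8\times\begin{cases}2-2\sigma f_\theta(z),&\kappa=0,\\1-2\sigma f_\theta(z)+f_\theta(z)^2,&\kappa=1.\end{cases}
\]
We bound the supremum over $\rho$ from below by the average over $\vartheta$, and use $L(\theta^\star)\le L(\vartheta)$. The pair with index $m+1$ serves as a test point.

Let $\kappa=0$. The output $\tilde\theta$ of a proper rule is a function of $(z_j,\sigma_j,U_j)_{j\le m}$, and the $U_j$ are independent of all the other variables. Thus
\[
\E[\xi\sigma f_{\tilde\theta}(z_{m+1})]=\E[\xi\eta_mf_{\tilde\theta}(z_{m+1})]\le\tfrac12\E[\xi|\eta_m|],
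\]
which gives the first inequality.

Let $\kappa=1$, and write $w=w(z_{m+1})$. For any rule, $\tilde R(y_{m+1})$ is a function of $(z_j,\sigma_j,U_j)_{j\le m}$, $z_{m+1}$ and $g=w\sigma+MU_{m+1}$. Let $\tilde\eta$ be the conditional mean of $\sigma$ given these variables. Conditional means minimize the quadratic loss, so $\E L(\tilde R)\ge\frac18\E[\xi(1-\tilde\eta^2)]$. On $\{|g|\le M-w\}$, the conditional density of $g$ equals $1/(2M)$ for both values of $\sigma$, so $\tilde\eta=\eta_m$ there. The complementary event has probability at most $\max w/M$. This proves the second inequality up to an error $\max a\cdot\max w/M$. Since $\cE_m^1$ is a supremum over classes, we can let $M\to\infty$.
\end{proof}

The next step extracts from $\Theta$ a tree on which $J$ is large at every point. We use \cite[Theorem 1.1]{mendel}, for finite spaces and with exponent $1/2$:

\begin{quote}
\textit{There is an absolute constant $K_0\ge1$ with the following property. For every probability measure $\mu$ on a finite metric space $(T,d)$, there are a subset $S\subset T$, an ultrametric $\tilde d$ on $S$ with $d/K_0\le\tilde d\le d$, and a probability measure $\nu$ on $S$ such that $\nu(B(t,r))\le\mu(B(t,K_0r))^{1/2}$ for all $t\in T$ and $r\ge0$. The balls refer to $d$.}
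\end{quote}

\begin{proposition}
\label{prop:skeleton}
There are a finite set $S\subset\Theta$, an ultrametric $\tilde d\le d$ on $S$, and a probability measure $\nu$ with support $S$, such that
\[
\tilde J(\nu,\theta)\ge\frac{\Gamma_m^\kappa(\Theta,\xi)}{8K_0^4}\qquad\forall\theta\in S .
\]
Here and below, $\tilde H,\tilde\Psi,\tilde J$ are computed with the balls of $(S,\tilde d)$.
\end{proposition}
\begin{proof}
If $d(\theta,t)\le\gamma$, then $B(t,r)\subset B(\theta,r+\gamma)$. By Proposition \ref{prop:basic} i) and ii), this gives $J(\mu,\theta)\le2J(\mu,t)+4\gamma\E\xi$. Hence, for a sufficiently fine finite net $T$, every probability measure $\mu$ on $T$ satisfies $\max_{t\in T}J(\mu,t)\ge\Gamma_m^\kappa/4$.

We now equalize $J$ by a fixed point argument, in the spirit of \cite[Lemma 3.1]{mendel} and using Nash's map \cite{nash}. For $\mu$ on $T$, the infimum defining $\Psi_\lambda(\mu,t)$ is a minimum over the finitely many radii $d(t,t')$, and it is at most $\phi_\lambda(1)$. Therefore $J(\mu,t)$ is continuous in $\mu$. Put
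\[
g_t(\mu)=\Big(J(\mu,t)-\sum_{t'\in T}\mu_{t'}J(\mu,t')\Big)_+ .
\]
By Brouwer's theorem, the map $\mu\mapsto(\mu+g(\mu))/(1+\sum_tg_t(\mu))$ has a fixed point $\mu$. At this point, $g_t=\mu_t\sum_{t'}g_{t'}$ for all $t$. Some $t$ with $\mu_t>0$ has $g_t=0$, so $g=0$. Consequently $J(\mu,t)=\max_TJ(\mu,\cdot)\ge\Gamma^\kappa_m/4$ at every point of the support of $\mu$.

Apply the quoted theorem to this support, and remove from $S$ the points of $\nu$-measure zero. A $\tilde d$-ball of radius $r$ lies in the $d$-ball of radius $K_0r$ with the same center. Thus $\tilde H_\nu(\theta,r)\ge\frac12H_\mu(\theta,K_0^2r)$. Since $\phi_\lambda(r)\ge K_0^{-4}\phi_\lambda(K_0^2r)$, we obtain $\tilde J(\nu,\theta)\ge J(\mu,\theta)/(2K_0^4)$.
\end{proof}

To finish, we hide a weak signal at each scale of the tree. The optimal target benefits from all these signals, while the sample is too small to reveal them.

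\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main} iii)]
For $h>0$ and $r\in(0,1]$, let $\lambda(h,r)$ be the least $\lambda\ge0$ with $m\phi_\lambda(r)\le h$. It exists because $\phi_\lambda(r)$ is continuous in $\lambda$ and vanishes at infinity. If it is positive, then $m\phi_\lambda(r)=h$ there. By Proposition \ref{prop:basic} ii), for $\lambda=\lambda(h,r)$,
\begin{equation}
\label{eq:threshold}
\phi_\lambda(r)\le\frac hm,\qquad\frac{\lambda h}m\le G(\lambda,r),\qquad\int_\lambda^\infty\phi_t(r)\,dt\le2G(\lambda,r).
\end{equation}
We also note that
\begin{equation}
\label{eq:bchi}
r(a-\lambda)_+\le a\,\chi^1_\lambda(a,r)\qquad\text{for }a,\lambda\ge0,\ r\in[0,1].
\end{equation}

\textit{Step 1: two points.} Let $\lambda_*=\lambda(1,1)$, $\chi_*=\chi_{\lambda_*}(\xi,1)$ and $G_*=G(\lambda_*,1)$. By \eqref{eq:threshold}, $\Lambda\le3G_*$. We claim that
\begin{equation}
\label{eq:twopoint}
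G_*\le256\,\cE_m^\kappa .
\end{equation}
Let $\nu$ be uniform on two points $\theta_\pm$ at distance $1$. Let $z=\xi$, and let $\sigma$ have conditional mean $\pm\chi_*/4$ under $Q_{\theta_\pm}$. Then $\eta_m=\pi\chi_*/4$, where $\pi\in[-1,1]$ is the posterior mean of the label $\pm1$ after $m$ examples. The variable $\pi$ is independent of $z_{m+1}$.

Let $p_\pm$ be the densities of $Q_{\theta_\pm}^{\otimes m}$ with respect to the law in which the signs are fair and independent of the $z_j$. Their second moments are $(1+\E\chi_*^2/16)^m\le e^{1/16}$. Hence
\[
\E\pi^2\le\E|\pi|=\tfrac12\|p_+-p_-\|_{L^1}\le(e^{1/16}-1)^{1/2}\le\tfrac12 .
\]
For $\kappa=0$, take $f_{\theta_\pm}=\pm\frac12$. Proposition \ref{prop:sign} gives $8\cE_m^0\ge\frac18\E[\xi\chi_*]=\frac18G_*$. For $\kappa=1$, take $f_{\theta_\pm}=\pm\chi_*/4$. Then $8\cE_m^1\ge\frac1{32}\E[\xi\chi_*^2]\ge\frac1{32}G_*$, by \eqref{eq:bchi}. This proves \eqref{eq:twopoint}.

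\textit{Step 2: marking the tree.} Let $(S,\tilde d,\nu)$ be as in Proposition \ref{prop:skeleton}. For $\theta\in S$, start with $h_0=2$. Given $h_l$, let $r_{l+1}$ be the largest radius in $\{1/2,1/4,\dots\}$ with $\tilde H_\nu(\theta,r_{l+1})\ge2h_l$. Let $B_{l+1}$ be the $\tilde d$-ball of that radius around $\theta$, and let $h_{l+1}=-\log\nu(B_{l+1})$. If no such radius exists, stop, and set $n=l$ and $r_{n+1}=0$. The procedure stops because $\nu(\{\theta\})>0$. By construction,
\begin{equation}
\label{eq:marks}
h_l\ge2h_{l-1},\quad r_{l+1}\le r_l/2\quad(1\le l\le n),\qquad\tilde H_\nu(\theta,2r_{l+1})<2h_l\quad(0\le l\le n).
\end{equation}
Call the balls obtained from all $\theta\in S$ \textit{marked}. Every point of an ultrametric ball is a center of it. Hence all points of $B_l$ produce the same first $l$ steps. A marked ball $B$ thus has well-defined values $r_B$ and $h_B$, and the marked balls containing $\theta$ are exactly $B_1\supsetneq\dots\supsetneq B_n$.

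Put $\lambda_B=\lambda(h_B,r_B)$, $G_B=G(\lambda_B,r_B)$ and $\Sigma(\theta)=\sum_{B\ni\theta}G_B$, the sum being over marked balls. Along the chain of $\theta$, write $\lambda_l$ and $G_l$, and set $\lambda_{n+1}=G_{n+1}=0$. The sequence $\lambda_l$ is non-increasing. For $1\le l\le n$, testing the radius $2r_{l+1}$ and using \eqref{eq:marks} and \eqref{eq:threshold} gives
\[
\int_{\lambda_{l+1}}^{\lambda_l}\tilde\Psi_\lambda(\nu,\theta)\,d\lambda\le\frac{2h_l\lambda_l}m+4\int_{\lambda_{l+1}}^\infty\phi_\lambda(r_{l+1})\,d\lambda\le2G_l+8G_{l+1}.
\]
Testing the radii $1$ and $2r_1$ gives $\tilde\Psi_\lambda\le4\min\{1/m,\phi_\lambda(1)\}+4\phi_\lambda(r_1)$. So the integral over $(\lambda_1,\infty)$ is at most $4\Lambda+8G_1$. Altogether,
\begin{equation}
\label{eq:Sigma}
\frac{\Gamma^\kappa_m}{8K_0^4}\le\tilde J(\nu,\theta)\le12G_*+10\Sigma(\theta)\qquad\forall\theta\in S .
\end{equation}

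\textit{Step 3: the sign model.} Let $z=(\xi,(\omega_B)_B)$, with one sign $\omega_B$ for each marked ball, and let $a(z)=\xi$. Under a reference law $Q_0$, the variables $\xi,\sigma,\omega_B$ are independent and all signs are fair. Put $\chi_B=\chi_{\lambda_B}(\xi,r_B)$ and $b_B=r_B(\xi-\kappa\lambda_B)_+/\xi$, with $b_B=0$ if $\xi=0$. Define
\[
\frac{dQ_\theta}{dQ_0}=p_\theta=\prod_{B\ni\theta}\big(1+\tfrac14\chi_B\,\sigma\omega_B\big),\qquad f_\theta(z)=\frac18\sum_{B\ni\theta}b_B\,\omega_B .
\]
We have $\sum_{B\ni\theta}b_B\le\sum_lr_l\le1$, so $|f_\theta|\le1/8$. A marked ball containing exactly one of $\theta,\theta'$ has $r_B<\tilde d(\theta,\theta')$. Summing two geometric series, we get $|f_\theta-f_{\theta'}|\le\frac12\tilde d(\theta,\theta')\le d(\theta,\theta')$. Under $Q_\theta$ the law of $\xi$ is unchanged, so this is a sign model.

Under $Q_\theta$ and given $\xi$, the signs $\sigma\omega_B$ with $B\ni\theta$ are independent, with means $\chi_B/4$. Since $\E[\xi b_B\chi_B]=G_B$,
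\begin{equation}
\label{eq:gain}
\E_{Q_\theta}[2\xi\sigma f_\theta]=\tfrac1{16}\Sigma(\theta).
\end{equation}
If $\kappa=1$, then $b_B\le\chi_B$ by \eqref{eq:bchi}, and therefore
\begin{equation}
\label{eq:cost}
\E_{Q_\theta}[\xi f_\theta^2]\le\frac1{64}\E\bigg[\xi\sum_{B\ni\theta}b_B^2+\xi\Big(\frac14\sum_{B\ni\theta}b_B\chi_B\Big)^2\bigg]\le\tfrac1{32}\Sigma(\theta).
\end{equation}

\textit{Step 4: the next sign cannot be predicted.} Suppose that $\theta$ and $\theta'$ share exactly the marked balls $B_1,\dots,B_l$. If $l=0$, then $\E_{Q_0}[p_\theta p_{\theta'}]=1$. If $l\ge1$, use $\chi_B\le1$ and $\E\chi_{B_i}^2\le h_i/m\le2^{i-l}h_l/m$ to get
\[
\E_{Q_0}[p_\theta p_{\theta'}]=\E\prod_{i=1}^l\Big(1+\frac{\chi_{B_i}^2}{16}\Big)\le1+\sum_{i=1}^l\frac{\E\chi_{B_i}^2}{16}\Big(\frac{17}{16}\Big)^{l-i}\le1+\frac{2h_l}{15m}.
\]
The $2m$-th power of the right-hand side is at most $e^{h_l/2}$. For fixed $\theta$, the points $\theta'$ in question have measure at most $\nu(B_l)=e^{-h_l}$, and $h_l\ge2^{l+1}$. Hence the density of $\bar Q=\int Q_\theta^{\otimes2m}\,d\nu(\theta)$ with respect to $Q_0^{\otimes2m}$ has second moment at most $1+\sum_{l\ge1}e^{-2^l}\le6/5$. By Jensen's inequality, the relative entropy of $\bar Q$ with respect to $Q_0^{\otimes 2m}$ is at most $\log(6/5)\le1/5$.

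Expand this relative entropy by the chain rule, in the order $z_1,\sigma_1,z_2,\sigma_2,\dots$. Every term is non-negative, and the term of $\sigma_{k+1}$ is at least $\frac12\E\eta_k^2$ by Pinsker's inequality. Moreover, $\E\eta_k^2$ is non-decreasing in $k$. Indeed, by exchangeability $\eta_k$ has the law of $\E[\eta_{k+1}\,|\,(z_j,\sigma_j)_{j\le k},z_{k+2}]$. Keeping the terms with $m\le k<2m$, we conclude that
\[
\E\eta_m^2\le1/m .
\]

\textit{Step 5: conclusion.} For $\kappa=0$, we have $\xi|\eta_m|\le\lambda_*\eta_m^2+\xi\chi_*$. This is clear if $\xi\ge\lambda_*$, and it follows from Young's inequality otherwise. For $\kappa=1$, we have $\xi\eta_m^2\le2\lambda_*\eta_m^2+2(\xi-\lambda_*)_+\chi_*$, because $\chi_*=1$ and $\xi\le2(\xi-\lambda_*)$ when $\xi>2\lambda_*$. Since $\lambda_*/m\le G_*$, Step 4 shows that the expectation of the left-hand side is at most $4G_*$ in both cases. Proposition \ref{prop:sign}, with \eqref{eq:gain} and \eqref{eq:cost}, now gives
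\[
8\cE_m^\kappa\ge\tfrac1{32}\E\Sigma(\vartheta)-4G_* .
\]
Together with \eqref{eq:Sigma} and \eqref{eq:twopoint}, this bounds $\Gamma_m^\kappa$ by an absolute multiple of $\cE_m^\kappa$.
\end{proof}

\section{Examples}
\label{sec:examples}

Section \ref{ssec:classes} evaluates $\Gamma_m^\kappa$ on the two types of parameter classes considered in \cite{ratti}. Section \ref{ssec:operators} relates the envelope to the operators and to the data.

\subsection{Rates for compact parameter classes}
\label{ssec:classes}

Covering numbers control the functional from both sides.

\begin{proposition}
\label{prop:entropy}
Under Assumption \ref{ass:compact},
\begin{equation}
\label{eq:entropy}
\sup_{\lambda,r>0}\lambda\min\Big\{\frac{\log\cN(2r)}m,\phi_\lambda(r)\Big\}\le\Gamma_m^\kappa\le4\int_0^\infty\inf_{r>0}\Big\{\frac{\log\cN(r)}m+\phi_\lambda(r)\Big\}\,d\lambda .
\end{equation}
Moreover, with $g(r)=\min\{1,\sqrt{\log\cN(r)/m}\}$,
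\begin{equation}
\label{eq:dudley}
\Gamma_m^0\le64\,\|\xi\|_{L^2}\int_0^1g(r)\,dr .
\end{equation}
\end{proposition}
\begin{proof}
A maximal set of points at mutual distances greater than $2r$ has at least $\cN(2r)$ elements. The balls of radius $r$ around them are disjoint. For any $\mu$, some $\theta$ thus has $H_\mu(\theta,r)\ge\log\cN(2r)$. At this point, $\Psi_t\ge\min\{\log\cN(2r)/m,\phi_\lambda(r)\}$ for all $t\le\lambda$. This gives the lower bound.

For the upper bound, let $\mu=\sum_{k\ge1}2^{-k}\mu_k$, where $\mu_k$ is uniform on a set of at most $2^k$ points with minimal covering radius. If $\cN(r)\ge2$, the term $k=\lceil\log_2\cN(r)\rceil$ gives $H_\mu(\theta,r)\le4\log\cN(r)$. If $\cN(r)=1$, then $r\ge1/2$ and $\Psi_\lambda\le\phi_\lambda(1)\le4\phi_\lambda(r)$.

For \eqref{eq:dudley}, normalize $\|\xi\|_{L^2}=1$, so that $\phi^0_\lambda(r)\le\min\{1,r^2/\lambda^2\}$. The integrand in \eqref{eq:entropy} is at most $1$, and hence at most $\inf_r\{g(r)^2+r^2/\lambda^2\}$. Let $\varrho_k=\inf\{r>0:g(r)\le2^{-k}\}$ for $k\ge0$. The numbers $2^k\varrho_k$ are non-decreasing, start at $0$ and tend to infinity. For $2^k\varrho_k<\lambda\le2^{k+1}\varrho_{k+1}$, the integrand is at most $2\cdot4^{-k}$. The integral is therefore at most $8\sum_{k\ge1}2^{-k}\varrho_k\le16\int_0^1g$.
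\end{proof}

Since $\int_0^1g\le r+m^{-1/2}\int_r^1\sqrt{\log\cN(t)}\,dt$, the estimate \eqref{eq:dudley} recovers the classical bracketing bound. It has the form \eqref{eq:ratti}, with exponent $1/2$ in place of $1/q$, and it needs only a second moment of $\xi$.

In \cite{ratti}, the Orlicz condition is placed on the increments, and not on $\xi$. For completeness, a standard argument gives the same integral in that case. Suppose that Assumption \ref{ass:stab} holds and $\|\ell(x,y;\theta)-\ell(x,y;\theta')\|_{\psi_1}\le K_\ell\,d(\theta,\theta')$. For $k\ge1$, take a net of radius $\varrho_k$ with at most $\exp(4^{-k}m)$ points; it is a single point for large $k$. Chain the process $L-\hat L$ along these nets. By Bernstein's inequality, the links between levels $k$ and $k+1$ have expected maximum $\lesssim K_\ell2^{-k}\varrho_{k+1}$. The passage from $\theta$ to the first net costs at most $2\varrho_1\E\xi$. The expected sample error of $\hat\theta$ is thus $\lesssim(K_\ell+\E\xi)\int_0^1g$.

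We now turn to explicit rates, starting in finite dimension.

\begin{cor}
\label{cor:finite}
Let $\Theta$ be a Euclidean ball of $\R^n$ with diameter $D$, and let $d=(\|\cdot\|/D)^\alpha$. Suppose that $-\log\Prob[\xi>t]\asymp t^q$ as $t\to\infty$, with $q\in\{1,2\}$, or that $\xi$ is bounded and nonzero, in which case set $q=\infty$. Then, for $m/n$ large enough,
\[
\Gamma_m^0\asymp\sqrt{\frac nm},\qquad\Gamma_m^1\asymp\frac nm\Big(\log\frac mn\Big)^{1+1/q}.
\]
The constants and the threshold on $m/n$ depend only on $\alpha$ and on the law of $\xi$.
\end{cor}
\begin{proof}
Volume comparison gives $n\log\frac1{2r}\le\log\cN(r)\le\frac n\alpha\log\frac2r$ for $r\le1$. Put $N=m/n$. The upper bound on $\Gamma_m^0$ follows from \eqref{eq:dudley}. The lower bound follows from \eqref{eq:entropy} with $r=1/8$ and $\lambda=\sqrt N$.

For $\kappa=1$, we have $\phi_\lambda(1)\le\Prob[\xi>\lambda]$. Choose $\lambda_1\lesssim(\log N)^{1/q}$ with $\int_{\lambda_1}^\infty\Prob[\xi>\lambda]\,d\lambda\le1/N$. In the upper bound of \eqref{eq:entropy}, take $r=1/N$ for $\lambda\le\lambda_1$ and $r=1$ otherwise. By Proposition \ref{prop:basic} ii), $\Gamma_m^1\lesssim(\lambda_1\log N+\E\xi+1)/N$.

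For the lower bound, take $r=N^{-1/4}$ and $\lambda\asymp(\log N)^{1/q}$ with $\Prob[\xi>2\lambda]\ge N^{-1/4}$. Then $\phi^1_\lambda(r)\ge r^2\,\Prob[\xi>2\lambda]\ge N^{-3/4}$, while $\log\cN(2r)/m\gtrsim(\log N)/N$.
\end{proof}

The logarithms in Corollary \ref{cor:finite} are therefore unavoidable in the worst case. In particular, sub-Gaussian data cost exactly one more logarithm than bounded data. In infinite dimension, the tail matters only when it is heavy enough.

\begin{cor}
\label{cor:infinite}
Let $\log\cN_0(r)\asymp r^{-1/s}$ as $r\to0$, and let $d=(d_0/D)^\alpha$. Suppose that $\Prob[\xi>t]\asymp t^{-p}$ as $t\to\infty$, with $p>1$ and $p\neq2$, or that $\xi$ is nonzero with all moments finite, in which case set $p=\infty$. Define
\[
\zeta_0=\min\Big\{\frac12,\ \alpha s,\ 1-\frac1p\Big\},\qquad\zeta_1=\min\Big\{\frac{2\alpha s}{2\alpha s+1},\ \alpha s,\ 1-\frac1p\Big\}.
\]
If the minimum defining $\zeta_\kappa$ is attained by only one entry, then $\Gamma_m^\kappa\asymp m^{-\zeta_\kappa}$ as $m\to\infty$. In any case, $m^{-\zeta_\kappa}\lesssim\Gamma_m^\kappa\lesssim m^{-\zeta_\kappa}\log m$. The upper bounds use only the upper estimates on the entropy and on the tail.
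\end{cor}
\begin{proof}
Put $\beta=1/(\alpha s)$, so that $\log\cN(r)\asymp r^{-\beta}$.

For the upper bounds, the case $p=\infty$ follows by taking a large finite $p$. Let $\gamma=\min\{2,p\}$. Let $p'=\gamma$ if $\kappa=0$ and $p'=p$ if $\kappa=1$. Integrating the tail of $\xi$ gives $\phi_\lambda(r)\lesssim b_\lambda r^\gamma$, where $b_\lambda=\lambda^{-\gamma}$ for $\lambda\le1$ and $b_\lambda=\lambda^{-p'}$ for $\lambda\ge1$. For $\kappa=1$ and $p>2$, this uses $\phi^1_\lambda(r)\le(r/\lambda)^2\,\E[\xi^2\one\{\xi>\lambda\}]$.

Put $\zeta=\gamma/(\beta+\gamma)$. The choices $r=1$ and $r=(mb_\lambda)^{-1/(\beta+\gamma)}$ bound the integrand in \eqref{eq:entropy} by a multiple of
\[
I_\lambda=\min\{1,\ b_\lambda,\ b_\lambda^{1-\zeta}m^{-\zeta}\}.
\]
The function $\lambda I_\lambda$ is a power of $\lambda$ on each of the four intervals separated by $m^{-1/\beta}$, $1$ and $m^{1/p'}$. Its values at these three points are
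\[
m^{-1/\beta},\qquad m^{-\zeta},\qquad m^{-(1-1/p')}.
\]
Hence $\int_0^\infty I_\lambda\,d\lambda$ is at most a constant times the largest of these values if that one is unique, and at most a further factor $\log m$ otherwise. For $\kappa=1$ and $p>2$, the three exponents are the entries of $\zeta_1$. In the other cases $p'=\gamma$. Then $\zeta$ lies between $1/\beta$ and $1-1/\gamma$, strictly if these differ, and the smaller of the two equals $\zeta_\kappa$.

For the lower bounds, choose $\lambda_0>0$ with $\Prob[\xi>2\lambda_0]>0$. Then $\phi_\lambda^1(r)\gtrsim\min\{1,r^2/\lambda^2\}$ for $\lambda\le\lambda_0$. Insert in \eqref{eq:entropy} the pairs
\[
(\lambda,r)=(m^{-1/\beta},m^{-1/\beta}),\qquad(\lambda_0,m^{-1/(2+\beta)}),\qquad(m^{1/p},1/5),
\]
the last one only if $p<\infty$. Since $\cN(2/5)\ge2$, they bound $\Gamma_m^1$ from below by multiples of $m^{-1/\beta}$, $m^{-2/(2+\beta)}$ and $m^{-(1-1/p)}$, respectively. Finally, $\Gamma_m^0\ge\Gamma_m^1$, and the pair $(\sqrt m,1/5)$ gives $\Gamma_m^0\gtrsim m^{-1/2}$.
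\end{proof}

For instance, take $\alpha=1$, $s=3/4$ and sub-Gaussian data. The estimate of \cite[Corollary 7.2]{ratti} is $m^{-3/8}$. The best proper rule has error of order $m^{-1/2}$, and the averaged target attains the optimal order $m^{-3/5}$. More generally, for $\alpha s>1/2$ the rate $m^{-2\alpha s/(2\alpha s+1)}$ persists if $p>2\alpha s+1$, and no rule attains it if $p<2\alpha s+1$.

\subsection{Stable operators and their envelopes}
\label{ssec:operators}

The hypotheses of \cite{ratti} are verified in \cite[Section 7.2]{ratti} for the quadratic loss, through two conditions on the operators:
\begin{equation}
\label{eq:operators}
\begin{aligned}
\|R_\theta(y)-R_{\theta'}(y)\|_X&\le(L_R\|y\|_Y+L_R')\,d_0(\theta,\theta')^\alpha\qquad\text{if }d_0(\theta,\theta')\le r_0,\\
\|R_\theta(y)\|_X&\le M_R\|y\|_Y+M_R'.
\end{aligned}
\end{equation}
If $d_0(\theta,\theta')>r_0$, the second condition bounds $\|R_\theta(y)-R_{\theta'}(y)\|_X$ by $2(M_R\|y\|_Y+M_R')(d_0(\theta,\theta')/r_0)^\alpha$. Thus, whenever $x$ and $y$ are square-integrable, \eqref{eq:operators} implies Assumption \ref{ass:quad} with
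\[
\xi=C_R\big(1+\|x\|_X^2+\|y\|_Y^2\big).
\]
The constant $C_R$ depends only on $D$, $\alpha$ and the constants in \eqref{eq:operators}. If $\|x\|_X^2$ and $\|y\|_Y^2$ are $q$-Orlicz, as assumed in \cite{ratti}, then so is $\xi$. If the data have moments of order $2p$, then $\Prob[\xi>t]\lesssim t^{-p}$. By monotonicity in $\xi$, the corresponding upper bounds of Corollaries \ref{cor:finite} and \ref{cor:infinite} apply to every family satisfying \eqref{eq:operators}.

Conversely, the hard families \eqref{eq:hard} satisfy \eqref{eq:operators}, with constants depending only on $\|A\|$, $D$ and $\alpha$. Indeed, if $\psi_z(y)\ne0$, then $w(z)\le t(z)\le1+2\|y\|_Y/\|A\|$. Their data satisfy $\|x\|_X\le1+\sqrt\xi$ and $\|y\|_Y\le\|A\|\|x\|_X+\delta$. Our lower bounds therefore hold within the model of \cite{ratti}. This justifies the table in Section \ref{sec:intro}.

\section{Conclusions and outlook}
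\label{sec:conclusions}

The metric on the parameters and the tail of the envelope determine the worst-case sample error up to absolute constants, through the functional \eqref{eq:Gamma_intro}. In expectation, empirical risk minimization is optimal among proper rules, and the averaged target is optimal among all rules. Neither needs to know the metric or the tail.

The result has two limitations. First, the lower bounds concern the worst family with the given stability, and the hard family and noise depend on $m$. A specific architecture, or a prescribed noise distribution, may allow a smaller error. Second, all estimates are in expectation. With heavy tails, an optimal dependence on the confidence level will probably require replacing empirical means with robust ones, as in \cite{mendelson,mendelson26}.

\end{document}
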